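\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\swapnumbers
\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}

{\bf Reflected maxmin copulas and the singular mass\\
forced by negative dependence}\\[8mm]

{\bf Abstract}

\end{center}

{\small\noindent
Reflected maxmin (RMM) copulas model negative dependence caused by a common
shock. Ko\v{s}ir and Omladi\v{c} showed that some of them are absolutely
continuous and that only the Fr\'echet-Hoeffding lower bound $W$ is fully
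singular. We determine the exact range of the singular mass of an RMM copula
when any one of the following is given: its uniform distance $d$ from $W$, its
Kendall's tau, or its Spearman's rho. The least singular mass at distance $d$ is
positive precisely for $d<1/8$, and it is $1-2d\ln(1/d)+O(d)$ as $d\to0$. The
singular masses of two RMM copulas at distance $\varepsilon>0$ differ by at most
$15\,\varepsilon\ln(1/\varepsilon)$, and this order is optimal. We also find the
exact $\tau$-$\rho$ region of the class. The results carry over to maxmin
copulas by reflection.}

\section{Introduction}

Copulas built from shock models have a clear stochastic meaning, and many of
them have a singular component. This goes back to the model of Marshall and
Olkin \cite{MaOl}, in which one shock may destroy two components at the same
instant. A singular component is welcome when simultaneous events are observed,
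and it is a defect when they are not. Before using such a family one should
therefore know how freely the singular mass can be chosen once the strength of
dependence is fixed.

The maxmin copulas of Omladi\v{c} and Ru\v{z}i\'c \cite{OmRu} describe the pair
$X_1=\max\{Z_1,Z_3\}$, $X_2=\min\{Z_2,Z_3\}$ for independent shocks
$Z_1,Z_2,Z_3$. By reflecting one variable, Ko\v{s}ir and Omladi\v{c} \cite{KoOm}
obtained the reflected maxmin (RMM) copulas
\[
  C_{f,g}(u,v)=\max\{0,uv-f(u)g(v)\},
\]
which range from the product copula $\Pi$ to the lower bound $W$. Denote by
$s(C)$ the mass of the singular component of a copula $C$. Section 3 of
\cite{KoOm} contains RMM copulas with $s=0$ and with $0<s<1$, a formula for $s$
in terms of $f'$ and $g'$, and a proof that $s=1$ only for $W$. The present
paper gives best possible quantitative forms of these facts. In particular, an
RMM copula with strong negative dependence must have a large singular component.

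Our main result, Theorem \ref{thm:distance}, states that the singular masses of
RMM copulas at uniform distance $d\in(0,\frac14]$ from $W$ fill the interval
\[
  \sigma(d)\le s\le\tfrac12\bigl(1+\sqrt{1-4d}\bigr).
\]
Here $\sigma(d)$ is an explicit integral. It is positive exactly for
$d<\frac18$, and it equals $1-2d\ln(1/d)+O(d)$ as $d\to0$. For instance, an RMM
copula within $0.01$ of $W$ carries more than $84\%$ of its mass on a curve. The
extremal copulas also show that $\varepsilon\ln(1/\varepsilon)$ is the exact
order of the modulus of continuity of $s$ on the RMM class (Theorem
\ref{thm:modulus} and Corollary \ref{cor:asymptotic}). On the set of all copulas
$s$ is nowhere continuous, since both the absolutely continuous and the singular
copulas are dense there (cf.\ \cite{DuSe}). For Kendall's tau and Spearman's rho
of RMM copulas we prove the sharp bounds
\begin{gather*}
  s\ge\max\Bigl\{0,\ 1-\sqrt{2(1+\tau)},\ 1-\sqrt[3]{4(1+\rho)}\Bigr\},\\
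  s^2\le|\tau|\le|\rho|\le
  \min\Bigl\{\tfrac32|\tau|,\ 1-\tfrac1{\sqrt2}(1-|\tau|)^{3/2}\Bigr\},
\end{gather*}
and we determine the exact region of each pair among $s,\tau,\rho$ (Theorem
\ref{thm:regions}).

Let us compare this with earlier work. For copulas of the form $uv+f(u)g(v)$,
without truncation, the relations $2\rho=3\tau$, $|\tau|\le\frac12$ and
$|\rho|\le\frac34$ go back to Amblard and Girard \cite{AmGi} and to
Rodr\'iguez-Lallena and \'Ubeda-Flores \cite{RoUb}. They are the case $s=0$ of
our results on $\tau$ and $\rho$. The two coefficients were computed for maxmin
copulas in \cite{OmRu}, and numerically for some RMM copulas and their iterates
in \cite{KKMO2}. Sharp bounds for the asymmetry of both classes are given in
\cite{KKMO1}. The $\tau$-$\rho$ region of all copulas was found by Schreyer,
Paulin and Trutschnig \cite{ScPaTr}, and Cap\'era\`a and Genest \cite{CaGe}
proved $|\tau|\le|\rho|$ under tail monotonicity assumptions. The closest
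results known to us concern the lower semilinear copulas of \cite{DuKoMeSe}.
Their singular mass is an affine function of the copula, see
\cite[Lemma 3.2]{MaTr}. Their $\tau$-$\rho$ region
$\tau\le\rho\le1-(1-\tau)^{3/2}$ was conjectured by Maislinger and Trutschnig
\cite{MaTr}, who proved the lower bound, and it was established by Fuchs,
Limbach and Sch\"urrer \cite{FuLiSc}. In that class the singular component
always lies on the diagonal, whereas for an RMM copula it lies on a curve that
moves with the two generators.

In Section \ref{sec:revisited} we recall RMM copulas and derive two formulas for
the singular mass. Section \ref{sec:continuity} treats its continuity, Section
\ref{sec:distance} its relation to the distance from $W$, and Section
\ref{sec:concordance} its relation to $\tau$ and $\rho$.

\section{RMM copulas revisited}\label{sec:revisited}

For $f:[0,1]\to[0,1]$ write $\widehat f(u)=u+f(u)$ and $f^*(u)=f(u)/u$. As in
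\cite{KoOm}, we call $f$ a \emph{generator} if
\begin{description}
  \item[(G1)] $f(0)=f(1)=0$,
  \item[(G2)] $\widehat f$ is nondecreasing on $[0,1]$,
  \item[(G3)] $f^*$ is nonincreasing on $(0,1]$.
\end{description}
For any generators $f,g$ the function $C_{f,g}$ is a copula, called an
\emph{RMM copula}, and $W\le C_{f,g}\le\Pi$ \cite[Theorem 3, Lemma 4]{KoOm}. The
copulas $C_f=C_{f,f}$ are the \emph{symmetric} RMM (SRMM) copulas. Generators
form a convex set. Each of them satisfies $f(u)\le1-u$ and is locally Lipschitz
on $(0,1]$, since its difference quotients on $[u,1]$ lie between $-1$ and
$f^*(u)$.

We denote Lebesgue measure by $\lambda$ and the uniform distance by $d_\infty$,
and we put $x_+=\max\{0,x\}$ and $\ln^+x=\ln\max\{1,x\}$. Singular components
are taken with respect to planar Lebesgue measure. Any two RMM copulas are at
distance at most $d_\infty(\Pi,W)=\frac14$.

Given a generator $f$, put
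\[
  x_f(u)=\frac{u}{\widehat f(u)}=\frac1{1+f^*(u)},\qquad u\in(0,1].
\]
This function is nondecreasing and locally Lipschitz, and $x_f(1)=1$. Expanding
the product shows that
\begin{equation}\label{eq:product}
  C_{f,g}(u,v)=\widehat f(u)\,\widehat g(v)\,\bigl(x_f(u)+x_g(v)-1\bigr)_+
  \qquad\mbox{for } u,v>0.
\end{equation}
For $z\in(0,1)$ let
\[
  a(z)=\lambda\{u\in(0,1]\,;\,x_f(u)<z\}\quad\mbox{and}\quad F(z)=\frac{a(z)}z.
\]
For $u>0$ we have $x_f(u)\ge z$ if and only if $u\ge a(z)$. If $a(z)>0$, then
$x_f(a(z))=z$. Hence $F(z)=\widehat f(a(z))$ for all $z$, so $F$ is
nondecreasing with values in $[0,1]$. We call $F$ the \emph{profile} of $f$.
Since $x_f(u)=\lambda\{z\,;\,a(z)\le u\}$, generators whose profiles agree a.e.\
are equal. The corresponding functions for $g$ are denoted by $b$ and $G$.

\begin{example}\label{ex:family}
For all $\alpha,p\in[0,1]$ there is a generator $f_{\alpha,p}$ with profile
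$p\,\mathbf 1_{(\alpha,1)}$.
\end{example}

\begin{proof}
Put $f_{\alpha,p}(0)=0$ and
$\widehat f_{\alpha,p}(u)=\max\{u,\min\{u/\alpha,p\}\}$ for $u>0$, where
$u/0=\infty$. Then $u/\widehat f_{\alpha,p}(u)=\min\{1,\max\{\alpha,u/p\}\}$. So
\textbf{(G1)}--\textbf{(G3)} hold, $a(z)=0$ for $z\le\alpha$, and $a(z)=pz$ for
$z>\alpha$.
\end{proof}

The generators $f_{\alpha,1}$ with $0<\alpha<1$ are those of
\cite[Example 8(a)]{KoOm}. The largest generator is $f_{0,1}$, which equals
$1-u$ for $u>0$.

The next lemma adapts the usual device of conditioning on the common shock. For
$z\in(0,1)$ let
\[
  A_z(u)=\widehat f(u)\,\mathbf 1_{[a(z),1]}(u),\qquad
  B_z(v)=\widehat g(v)\,\mathbf 1_{[b(z),1]}(v).
\]

\begin{lemma}\label{lem:mixture}
The function $A_z$ is the distribution function of a law on $[0,1]$ that
consists of the mass $F(z)$ at $a(z)$ and the density $\widehat f\,'$ on
$(a(z),1)$. The analogous statement holds for $B_z$, and
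\begin{equation}\label{eq:mixture}
  C_{f,g}(u,v)=\int_0^1A_z(u)B_{1-z}(v)\,dz.
\end{equation}
\end{lemma}

\begin{proof}
The function $\widehat f$ is nondecreasing and locally Lipschitz on $(0,1]$,
with $\widehat f(1)=1$. This gives the first claim when $a(z)>0$. If $a(z)=0$,
then $\widehat f(u)\le u/z$, so there is no atom at $0$, in agreement with
$F(z)=0$. For $u,v>0$ the integrand in \eqref{eq:mixture} equals
$\widehat f(u)\widehat g(v)$ if $1-x_g(v)\le z\le x_f(u)$, and it vanishes
otherwise. So \eqref{eq:mixture} follows from \eqref{eq:product}. For $uv=0$
both sides are zero.
\end{proof}

\begin{theorem}\label{thm:formula}
The singular mass of an RMM copula $C=C_{f,g}$ is
\begin{equation}\label{eq:mass}
  s(C)=\int_0^1F(z)G(1-z)\,dz
      =\int_0^1\!\!\int_0^1\ln^+\bigl(f^*(u)g^*(v)\bigr)\,du\,dv.
\end{equation}
\end{theorem}

\begin{proof}
Split $A_z$ and $B_{1-z}$ into their atomic and absolutely continuous parts. By
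\eqref{eq:mixture} this splits the measure of $C$ into four parts. The part
coming from the two atoms has mass $\int_0^1F(z)G(1-z)\,dz$. It is carried by
the graph of $u\mapsto b(1-x_f(u))$, so it is singular. The part coming from the
two densities is absolutely continuous.

Consider the part coming from the atom of $A_z$ and the density of $B_{1-z}$.
Let $N$ be a planar Borel null set. The set $N'$ of those $u>0$ for which the
section $\{v\,;\,(u,v)\in N\}$ has positive length is null. Only parameters $z$
with $a(z)\in N'$ contribute to the mass of $N$. They lie in $x_f(N')$, which is
null because $x_f$ is locally Lipschitz. So this part is absolutely continuous,
and by symmetry so is the remaining one. This proves the first equality.

For $t>0$ put
\begin{equation}\label{eq:rectangles}
\begin{gathered}
  m(t)=\lambda\{f^*>t\},\qquad n(t)=\lambda\{g^*>1/t\},\\
  E_t=(0,m(t))\times(0,n(t)).
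\end{gathered}
\end{equation}
A point $(u,v)\in(0,1]^2$ lies in $E_t$ exactly when $1/g^*(v)<t<f^*(u)$, so
\begin{equation}\label{eq:layers}
  \ln^+\bigl(f^*(u)g^*(v)\bigr)=\int_0^\infty\mathbf 1_{E_t}(u,v)\,\frac{dt}t.
\end{equation}
For $z=1/(1+t)$ we have $m(t)=a(z)$ and $n(t)=b(1-z)$. Therefore the double
integral in \eqref{eq:mass} equals
\begin{equation}\label{eq:mn}
  \int_0^\infty m(t)n(t)\,\frac{dt}t=\int_0^1\frac{a(z)b(1-z)}{z(1-z)}\,dz
  =\int_0^1F(z)G(1-z)\,dz,
\end{equation}
as claimed.
\end{proof}

\textbf{Comment.} Let $\xi,\eta$ be independent random variables in $[0,1]$
whose distribution functions agree a.e.\ with $F$ and $G$. Then
\begin{equation}\label{eq:xieta}
  s(C)=\E\,(1-\xi-\eta)_+.
\end{equation}
This is the probability that $X_1=X_2$ in the shock model with $Z_1=\xi$,
$Z_2=1-\eta$ and $Z_3$ uniform on $[0,1]$.

\section{Continuity of the singular mass}\label{sec:continuity}

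The last integrand in \eqref{eq:mass} lives on the set where $C$ vanishes, so it
cannot be read from the value of $C$ at the same point. We recover it from at
most five points where no truncation takes place.

\begin{theorem}\label{thm:modulus}
If $C$ and $D$ are RMM copulas and $\varepsilon=d_\infty(C,D)>0$, then
\[
  |s(C)-s(D)|\le15\,\varepsilon\ln\frac1\varepsilon.
\]
\end{theorem}

\begin{proof}
Let $C=C_{f,g}$ and $D=C_{f_1,g_1}$. For $P=(u,v)\in(0,1]^2$ write $|P|=uv$,
$R(P)=f^*(u)g^*(v)$ and $R_1(P)=f_1^*(u)g_1^*(v)$. Then
\begin{equation}\label{eq:close}
  \bigl|\min\{1,R(P)\}-\min\{1,R_1(P)\}\bigr|\le\frac{\varepsilon}{|P|}.
\end{equation}
We use the notation \eqref{eq:rectangles} for $f$ and $g$. Call a point $P$ with
$R(P)>1$ \emph{bad} if there is a point $P'\in(0,1]^2$ with $P'\ge P$ in both
coordinates, $R(P')\le1$ and $|P'|<2\varepsilon$. Call the other points with
$R(P)>1$ \emph{good}. The bad points form a lower subset of $(0,1]^2$, so both
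sets are Lebesgue measurable. By Theorem \ref{thm:formula},
\begin{equation}\label{eq:split}
  s(C)-s(D)\le\iint_{\rm bad}\ln R+\iint_{\rm good}(\ln R-\ln^+R_1).
\end{equation}

\emph{Bad points.} Let $(u,v)\in E_t$ be bad and let $P'=(u',v')$ be as above.
Since $R(P')\le1$, we have $u'\ge m(t)$ or $v'\ge n(t)$. Hence
$m(t)v<2\varepsilon$ or $u\,n(t)<2\varepsilon$, and the bad points of $E_t$ have
area at most $4\varepsilon$. Also $m(t)\le1/(1+t)$ and $n(t)\le t/(1+t)$, so
$E_t$ has area at most $\min\{t,1/t\}$. As $4\varepsilon\le1$, formula
\eqref{eq:layers} gives
\begin{equation}\label{eq:bad}
  \iint_{\rm bad}\ln R
  \le\int_0^\infty\min\Bigl\{4\varepsilon,t,\frac1t\Bigr\}\frac{dt}t
  =8\varepsilon\Bigl(1+\ln\frac1{4\varepsilon}\Bigr)
  \le8\varepsilon\ln\frac1\varepsilon.
\end{equation}

\emph{Good points.} Let $P=(u,v)$ be good. Put $N=2$ if $P\in E_1$ and $N=1$
otherwise. Define $t_0<\dots<t_N$ by $t_0=1/g^*(v)$, $t_N=f^*(u)$, and $t_1=1$
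if $N=2$. Let $P_j=(u_j,v_j)$, where
\[
  u_j=m(t_j)\ \ (j<N),\quad u_N=u,\qquad v_0=v,\quad v_j=n(t_j)\ \ (j>0).
\]
By continuity $f^*(u_j)=t_j$ and $g^*(v_j)=1/t_j$. So the $u_j$ decrease, the
$v_j$ increase, $P_j\ge P$ and $R(P_j)=1$. Since $P$ is good, the numbers
$e_j=\varepsilon/|P_j|$ are at most $\frac12$, and \eqref{eq:close} gives
\begin{equation}\label{eq:oncurve}
  R_1(P_j)\ge1-e_j>0.
\end{equation}

Fix $j<N$ and put $q=t_{j+1}/t_j$ and $Q=(u_j,v_{j+1})$, so that $R(Q)=1/q$. If
$t_j\ge1$, then $j+1=N$ and \textbf{(G2)} yields
$2f(u_j)\ge\widehat f(u_j)\ge f(u_N)$. Thus $f(u_j)g(v_{j+1})\ge|P_N|/2$, and we
put $e=e_N$. If $t_j<1$, then $j=0$ and $t_1\le1$, and likewise
$2g(v_1)\ge\widehat g(v_1)\ge g(v_0)$. Thus $f(u_j)g(v_{j+1})\ge|P_0|/2$, and we
put $e=e_0$. In both cases $\varepsilon/|Q|\le2e/q$. We claim that
\begin{equation}\label{eq:step}
  \frac{f_1^*(u_{j+1})}{f_1^*(u_j)}\ge q\,\frac{1-e_{j+1}}{1+2e}.
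\end{equation}
If $q\le1+2e$, this holds because the left-hand side is at least $1$ by
\textbf{(G3)}. If $q>1+2e$, then \eqref{eq:close} gives $R_1(Q)\le(1+2e)/q$. The
left-hand side equals $R_1(P_{j+1})/R_1(Q)$, so the claim follows from
\eqref{eq:oncurve}.

Multiply the inequalities \eqref{eq:step} for $j<N$ and the inequality
\eqref{eq:oncurve} for $j=0$. The product of the left-hand sides is $R_1(P)$,
and the product of the numbers $q$ is $R(P)$. Since $-\ln(1-x)\le\frac32x$ on
$[0,\frac12]$, we get
\[
  \ln R(P)-\ln R_1(P)\le\tfrac72(e_0+e_N)+\tfrac32\,e_1\mathbf 1_{E_1}(P).
\]
We integrate this over the good points. On $E_1$ we have
$e_1=\varepsilon/(m(1)n(1))$, so the last term contributes at most
$\frac32\varepsilon$. Next, $e_N=\varepsilon/\bigl(u\,n(f^*(u))\bigr)$, and a
good point satisfies $v<n(f^*(u))$ and $u\ge|P_N|\ge2\varepsilon$. So the
integral of $e_N$ is at most $\varepsilon\int_{2\varepsilon}^1du/u$. The same
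bound holds for $e_0$, with the roles of the variables exchanged. Therefore
\[
  \iint_{\rm good}(\ln R-\ln^+R_1)
  \le7\varepsilon\ln\frac1{2\varepsilon}+\frac32\varepsilon
  \le7\varepsilon\ln\frac1\varepsilon.
\]
Combine this with \eqref{eq:split} and \eqref{eq:bad}, and then exchange $C$ and
$D$.
\end{proof}

\section{Singular mass and the distance from $W$}\label{sec:distance}

A copula is nondecreasing and $1$-Lipschitz in its second variable. So for fixed
$u$ the difference $C(u,v)-W(u,v)$ is largest at $v=1-u$, and
\begin{equation}\label{eq:opposite}
  d_\infty(C,W)=\max_{0\le u\le1}C(u,1-u).
\end{equation}
We first construct the copulas that will turn out to have the least singular
mass. For $0<d\le\frac18$ let
\[
  q(u)=u(1-u)-d,\qquad c=\sqrt{1-4d},\qquad T=\frac{1-4d}{4d}.
\]
On $[2d,\frac12]$ the function $q(u)/u^2$ decreases strictly from $T\ge1$ to
$c^2$. Hence there is a unique $\theta\in(2d,\frac12)$ with
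$q(\theta)=c\,\theta^2$. Define
\[{\renewcommand{\arraystretch}{1.3}
  h_d(u)=\left\{
  \begin{array}{ll}
    Tu, & 0\le u\le2d;\\
    q(u)/u, & 2d\le u\le\theta;\\
    cu, & \theta\le u\le\frac12;\\
    q(u)/\bigl(c(1-u)\bigr), & \frac12\le u\le1-\theta;\\
    1-u, & 1-\theta\le u\le1.
  \end{array}\right.}
\]

\begin{example}\label{ex:extremal}
For $0<d\le\frac18$ the function $h_d$ generates an SRMM copula at distance $d$
from $W$. Its singular mass is
\begin{equation}\label{eq:sigma}
  \sigma(d)=2\int_1^Tm(t)\,m(1/t)\,\frac{dt}t,
\end{equation}
where
\[{\renewcommand{\arraystretch}{2.1}
  m(t)=\left\{
  \begin{array}{ll}
    \dfrac1{1+t}, & 0<t\le\dfrac{\theta}{1-\theta};\\
    \dfrac{1+\sqrt{1-4d/(1-ct)}}2, & \dfrac{\theta}{1-\theta}\le t<c;\\
    \dfrac{1+\sqrt{1-4d(1+t)}}{2(1+t)}, & c\le t<T.
  \end{array}\right.}
\]
\end{example}

\begin{proof}
Write $h=h_d$. The five pieces agree at their common endpoints, because
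$q(2d)=4d^2T$, $q(\theta)=q(1-\theta)=c\,\theta^2$ and $q(\frac12)=c^2/4$. On
these pieces $h^*$ equals
\[
  T,\quad\frac{q(u)}{u^2},\quad c,\quad
  \frac1c\Bigl(1-\frac d{u(1-u)}\Bigr),\quad\frac{1-u}u,
\]
so \textbf{(G3)} holds. The function $\widehat h$ is linear and increasing on
the first and third piece, equal to $1-d/u$ on the second, and constant on the
fifth. On the fourth piece the relation $(1+c)\theta^2=\theta-d$ gives
\[
  c\,\widehat h'(u)=1+c-\frac d{(1-u)^2}\ge1+c-\frac d{\theta^2}
  =\frac{\theta-2d}{\theta^2}>0.
\]
So $h$ is a generator. Moreover,
\begin{equation}\label{eq:hh}
  h(u)h(1-u)=q(u)\qquad\mbox{for } 2d\le u\le1-2d,
\end{equation}
which means that $C_h(u,1-u)=d$ there. For $u\le2d$ we have
$C_h(u,1-u)=u(1-\frac u{4d})\le d$. By symmetry and \eqref{eq:opposite} the
distance from $W$ is $d$. Solving $h^*(u)=t$ on the three pieces where $h^*$ is
strictly decreasing shows that $\lambda\{h^*>t\}$ is the stated function $m(t)$
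for $t<T$. It is zero for $t\ge T$. Now \eqref{eq:sigma} follows from
\eqref{eq:mn}, where $n(t)=m(1/t)$.
\end{proof}

Clearly $\sigma(d)>0$ for $d<\frac18$ and $\sigma(\frac18)=0$. We put
$\sigma(d)=0$ for $\frac18<d\le\frac14$.

\begin{proposition}\label{prop:lower}
Let $0<d\le\frac18$. Every RMM copula $C$ with $d_\infty(C,W)\le d$ satisfies
$s(C)\ge\sigma(d)$.
\end{proposition}

\begin{proof}
Let $C=C_{f,g}$, $h=h_d$ and $\kappa=\sqrt{f^*g^*}$. The function $\kappa$ is
nonincreasing and $\kappa(u)\le(1-u)/u$. Since
$\ln^+\sqrt{xy}\le\frac12(\ln^+x+\ln^+y)$, Theorem \ref{thm:formula} gives
\begin{equation}\label{eq:symmetrize}
  s(C)\ge\int_0^1\!\!\int_0^1\ln^+\bigl(\kappa(u)\kappa(v)\bigr)\,du\,dv.
\end{equation}
Let $u\in[2d,\frac12]$. By \eqref{eq:opposite} both $f(u)g(1-u)$ and
$f(1-u)g(u)$ are at least $q(u)>0$. Taking their geometric mean and using
\eqref{eq:hh}, we obtain
\begin{equation}\label{eq:pairs}
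  \kappa(u)\kappa(1-u)\ge\frac{q(u)}{u(1-u)}=h^*(u)h^*(1-u).
\end{equation}
As $\kappa(1-u)\le u/(1-u)$, this implies $\kappa(u)\ge q(u)/u^2$. For
$u=\frac12$ it also implies $\kappa(\frac12)\ge c$. By monotonicity
$\kappa\ge T$ on $(0,2d]$ and $\kappa\ge c$ on $(0,\frac12]$. Hence
\begin{equation}\label{eq:lefthalf}
  \kappa\ge h^*\quad\mbox{on }(0,\tfrac12].
\end{equation}

The inequality $\kappa\ge h^*$ may fail on the other half of the interval, so we
treat $u$ and $1-u$ together. For $t\ge0$ and $x\ge y\ge0$ we have
\[
  \ln^+(tx)+\ln^+(ty)=\ln\max\{1,\,tx,\,t^2xy\},
\]
and the right-hand side is a nondecreasing function of the two quantities $x$
and $xy$. By \eqref{eq:pairs} and \eqref{eq:lefthalf} it follows for
$u\in[2d,\frac12]$ that
\[
  \ln^+\bigl(t\kappa(u)\bigr)+\ln^+\bigl(t\kappa(1-u)\bigr)
  \ge\ln^+\bigl(th^*(u)\bigr)+\ln^+\bigl(th^*(1-u)\bigr).
\]
Integrating, and using \eqref{eq:lefthalf} on $(0,2d]$, we get
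\[
  \int_0^1\ln^+\bigl(t\kappa(u)\bigr)\,du
  \ge\int_0^{1-2d}\ln^+\bigl(th^*(u)\bigr)\,du\qquad\mbox{for all }t\ge0.
\]
Apply this in \eqref{eq:symmetrize}, first in the variable $u$ with
$t=\kappa(v)$ and then in the variable $v$ with $t=h^*(u)$. The result is
\[
  s(C)\ge\int_0^{1-2d}\!\!\int_0^{1-2d}\ln^+\bigl(h^*(u)h^*(v)\bigr)\,du\,dv.
\]
If $u\ge1-2d$ or $v\ge1-2d$, then $h^*(u)h^*(v)\le2dT/(1-2d)<1$. So the last
integral may be taken over the whole square, and it equals $s(C_h)=\sigma(d)$.
\end{proof}

\begin{proposition}\label{prop:upper}
An RMM copula $C$ with $d_\infty(C,W)=d>0$ satisfies
$s(C)\le\frac12(1+\sqrt{1-4d})$.
\end{proposition}

\begin{proof}
Let $C=C_{f,g}$ and choose $u,v$ with $u+v=1$ and $C(u,v)=d$. Put
$\mu=\widehat f(u)$, $\nu=\widehat g(v)$, $x=u/\mu$, $y=v/\nu$ and $w=x+y-1$. By
\eqref{eq:product} we have $w>0$ and $d=\mu\nu w$. After transposing $C$ if
necessary, we may assume $\mu\le\nu$.

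We have $F(z)\le\mu$ for $z\le x$ and $G(1-z)\le\nu$ for $z\ge1-y$. So
\eqref{eq:mass} gives
\[
  1-s(C)\ge(1-y)(1-\mu)+w(1-\mu\nu)+(1-x)(1-\nu).
\]
Insert $1-y=x-w$ and $1-x=y-w$, and use $x(1-\mu)+y(1-\nu)=w$. This yields
\[
  1-s(C)\ge w(\mu+\nu-\mu\nu)\ge\nu w.
\]
From $x\mu+y\nu=1$ we also get $\nu w=1-\mu-(1-x)(\nu-\mu)\le1-\mu$. Hence
$d\le\nu w(1-\nu w)$, which forces $\nu w\ge\frac12(1-\sqrt{1-4d})$.
\end{proof}

\begin{theorem}\label{thm:distance}
Let $0<d\le\frac14$. There exists an RMM copula $C$ with $d_\infty(C,W)=d$ and
$s(C)=s$ if and only if
\[
  \sigma(d)\le s\le\frac{1+\sqrt{1-4d}}2.
\]
\end{theorem}

\begin{proof}
The condition is necessary by Propositions \ref{prop:lower} and
\ref{prop:upper}. Denote the upper bound by $p$, so that $p(1-p)=d$ and
$1-p\le2d\le p$. By Theorem \ref{thm:modulus} it suffices to join a copula with
$s=\sigma(d)$ to a copula with $s=p$ by a continuous path of RMM copulas at
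distance $d$ from $W$.

If $d\le\frac18$, we start from $f=g=h_d$. If $d>\frac18$, we start from
$f=f_{4d,1}$ and $g=f_{1-4d,1}$. In the latter case $s=0$ by \eqref{eq:mass}. On
the line $u+v=1$ this copula equals $u(1-\frac u{4d})$ for $u\le4d$ and
$v(1-\frac v{1-4d})$ for $v<1-4d$. Its distance from $W$ is thus
$\max\{d,\frac14-d\}=d$. In both cases $\widehat f(2d)=\frac12$.

For $r\in[2d,p]$ put $\mu_r=1-d/r$, so that $\mu_r\ge\max\{\frac12,r\}$. Define
a generator $\ell_r$ by
\[
  \widehat\ell_r(u)=\min\bigl\{1,\ \mu_r\max\{1,u/r\}\bigr\},\qquad u>0,
\]
and let $D_r$ be the RMM copula with generators $\ell_r$ and $f_{0,1}$. Then
$D_r(u,1-u)=u(1-\widehat\ell_r(u))$. This increases to $d$ on $[0,r]$, and it is
nonincreasing on $[r,1]$ because $\mu_r\ge\frac12$. So $d_\infty(D_r,W)=d$.

By \textbf{(G2)} and \textbf{(G3)} we have $f\le\ell_{2d}$ and $g\le f_{0,1}$.
Move linearly from $(f,g)$ to $(\ell_{2d},f_{0,1})$. The resulting copulas lie
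between $D_{2d}$ and $C_{f,g}$, so their distance from $W$ is $d$. Then let $r$
run from $2d$ to $p$. The whole path is pointwise continuous, and therefore
continuous in $d_\infty$. It ends at $D_p$, and $s(D_p)=p$ because
$\ell_p=f_{0,p}$.
\end{proof}

\begin{corollary}\label{cor:asymptotic}
For $0<d<\frac18$ put $\gamma=\sqrt{1-8d}$ and
$J=\frac12(\gamma+\gamma^2)-4d\artanh\gamma$. Then
$\frac12(1+\gamma)J\le\sigma(d)\le J$, and
\[
  \sigma(d)=1-2d\ln\frac1d+O(d)\qquad\mbox{as }d\to0.
\]
Consequently, the order $\varepsilon\ln(1/\varepsilon)$ in Theorem
\ref{thm:modulus} is optimal, even for SRMM copulas.
\end{corollary}

\begin{proof}
By Example \ref{ex:extremal} the profile $F$ of $h_d$ vanishes on $(0,4d]$ and
equals $\frac12(1+\sqrt{1-4d/z})$ on $(4d,\frac12]$. A primitive of
$y=\sqrt{1-4d/z}$ is $zy-4d\artanh y$, so $2\int_0^{1/2}F(z)\,dz=J$. The two
bounds follow from
\[
  \sigma(d)=2\int_0^{1/2}F(z)F(1-z)\,dz,
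\]
since $\frac12(1+\gamma)=F(\frac12)\le F(1-z)\le1$ in this integral. For the
expansion use $\gamma=1-O(d)$ and
$\artanh\gamma=\frac12\ln\bigl((1+\gamma)^2/(8d)\bigr)$. For the last claim take
$C=W$ and $D=C_{h_\varepsilon}$.
\end{proof}

\textbf{Remark.} The corollary gives $0.844<\sigma(0.01)<0.863$. It also shows
that the best constant in Theorem \ref{thm:modulus} lies between $2$ and $15$.
We have not determined this constant.

\section{Kendall's tau and Spearman's rho of RMM copulas}\label{sec:concordance}

If $(U_i,V_i)$, $i=1,2,3$, are independent pairs with distribution function $C$,
then (cf.\ \cite[Section 5.1]{Nels})
\begin{align*}
  \tau(C)&=\E\bigl[\sgn(U_1-U_2)\sgn(V_1-V_2)\bigr],\\
  \rho(C)&=3\,\E\bigl[\sgn(U_1-U_2)\sgn(V_1-V_3)\bigr].
\end{align*}
The singular mass is bilinear in the two profiles. We now show that $\tau$ and
$\rho$ are bilinear in their squares.

\begin{proposition}\label{prop:taurho}
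For an RMM copula $C=C_{f,g}$ we have
\begin{align}
  \tau(C)&=-2\iint_{x+y>1}F(x)^2G(y)^2\,dx\,dy,\label{eq:tau}\\
  \rho(C)&=\frac32\,\tau(C)+3\int_0^1z(1-z)F(z)^2G(1-z)^2\,dz,\label{eq:rho}
\end{align}
where $x$ and $y$ range over $(0,1)$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:mixture} we may generate $(U_i,V_i)$ as follows. Draw
$\zeta_i$ uniformly from $(0,1)$, and then draw $U_i$ and $V_i$ independently
from $A_{\zeta_i}$ and $B_{1-\zeta_i}$. Write $\Phi(z)=F(z)^2$ and
$\Psi(z)=G(1-z)^2$.

Condition on $\zeta_1=z$ and $\zeta_2=w$, where $w<z$. We claim that
$\sgn(U_1-U_2)$ has mean $\Phi(z)$. If $a(z)=0$, then $A_z=A_w$ and both
quantities vanish. Otherwise $a(w)<a(z)$. Then $U_1$ equals $a(z)$ with
probability $F(z)$, and $U_2$ is strictly smaller than $a(z)$ with the same
probability. On $(a(z),1]$ the two laws coincide. So the outcomes in which at
least one variable exceeds $a(z)$ cancel, and the remaining ones contribute
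$F(z)^2$. This proves the claim. By symmetry, the conditional means of
$\sgn(U_1-U_2)$ and $\sgn(V_1-V_2)$ for any $z\ne w$ are
\[
  \sgn(z-w)\,\Phi(\max\{z,w\})\quad\mbox{and}\quad
  -\sgn(z-w)\,\Psi(\min\{z,w\}).
\]
Put $I(z)=\int_z^1\Phi$ and $K(z)=\int_0^z\Psi$. Conditional independence gives
$\tau=-2\int_0^1\Psi I$, which is \eqref{eq:tau}. Conditioning on $\zeta_1$
alone gives
\[
  \rho=3\int_0^1(z\Phi-I)\bigl((1-z)\Psi-K\bigr)\,dz.
\]
The integrand equals $z(1-z)\Phi\Psi-\Psi I+(zIK)'$ a.e. Since $zIK$ is
Lipschitz and vanishes at $0$ and $1$, we obtain \eqref{eq:rho}.
\end{proof}

For instance, $f(u)=g(u)=\sqrt u-u$ has profile $F(z)=z$, and we get
$\rho=-31/105$. This agrees with the numerical value $-0.2952$ in
\cite[Table 1]{KKMO2}.

\begin{corollary}\label{cor:ac}
For an RMM copula $C=C_{f,g}$ the following are equivalent:
\begin{description}
  \item[(a)] $C$ is absolutely continuous,
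  \item[(b)] $f(u)g(v)\le uv$ for all $u,v\in[0,1]$,
  \item[(c)] $2\rho(C)=3\tau(C)$.
\end{description}
\end{corollary}

\begin{proof}
The second formula in \eqref{eq:mass} and the continuity of $f^*$ and $g^*$ show
that \textbf{(a)} is equivalent to \textbf{(b)}. By the first formula in
\eqref{eq:mass} and by \eqref{eq:rho}, both \textbf{(a)} and \textbf{(c)} say
that $F(z)G(1-z)=0$ a.e.
\end{proof}

\begin{theorem}\label{thm:regions}
For every RMM copula the numbers $\tau$ and $\rho$ are nonpositive, and together
with the singular mass $s$ they satisfy
\begin{description}
  \item[(a)] $s^2\le|\tau|\le1-\frac12(1-s)^2$,
  \item[(b)] $s^2\le|\rho|\le1-\frac14(1-s)^3$,
  \item[(c)] $|\tau|\le|\rho|\le
    \min\bigl\{\frac32|\tau|,\ 1-\frac1{\sqrt2}(1-|\tau|)^{3/2}\bigr\}$.
\end{description}
In each of the three cases, every pair of numbers in $[0,1]$ that satisfies the
stated inequalities is attained by an SRMM copula. The upper bound in
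{\rm\textbf{(a)}}, and likewise the one in {\rm\textbf{(b)}}, is attained only
by the SRMM copula generated by $f_{(1-s)/2,\,1}$.
\end{theorem}

\begin{proof}
For $j=2,3$ and $x,y\in[0,1]$ put
\[
  k_j(x,y)=\left\{
  \begin{array}{ll}
    1-x^j-y^j, & \mbox{if } x+y\le1;\\
    j(1-x)(1-y), & \mbox{if } x+y\ge1.
  \end{array}\right.
\]
These functions are continuous and nonincreasing in each variable, and
$k_2\le k_3$. If $F^2$ and $G^2$ are replaced by the indicator functions of
$(x,1)$ and $(y,1)$, then direct integration in \eqref{eq:tau} and
\eqref{eq:rho} gives $-k_2(x,y)$ and $-k_3(x,y)$. Let $\xi,\eta$ be as in
\eqref{eq:xieta}, and let $(\xi',\eta')$ be an independent copy of $(\xi,\eta)$.
The variables $\bar\xi=\max\{\xi,\xi'\}$ and $\bar\eta=\max\{\eta,\eta'\}$ are
independent, with distribution functions $F^2$ and $G^2$ a.e. By Fubini's
theorem,
\begin{equation}\label{eq:expectations}
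  -\tau=\E\,k_2(\bar\xi,\bar\eta),\qquad-\rho=\E\,k_3(\bar\xi,\bar\eta).
\end{equation}

\emph{Lower bounds.} By \eqref{eq:expectations} we have $\rho\le\tau\le0$. Put
$H(z)=F(z)G(1-z)$. For $w<z$ the monotonicity of the profiles gives
$F(z)^2G(1-w)^2\ge H(z)H(w)$. Hence \eqref{eq:tau} yields
\[
  |\tau|\ge2\iint_{w<z}H(z)H(w)\,dz\,dw=s^2.
\]

\emph{Upper bounds in {\rm\textbf{(a)}} and {\rm\textbf{(b)}}.} The functions
$\omega_j(t)=1-2\bigl(\frac{1-t}2\bigr)^j$, $j=2,3$, are strictly concave on
$[0,1]$. We have
\begin{equation}\label{eq:kernel}
  k_j(x,y)\le\omega_j\bigl((1-x-y)_+\bigr),
\end{equation}
with equality only if $x=y\le\frac12$. Indeed, for $x+y\le1$ this is the strict
convexity of the $j$-th power, and for $x+y>1$ we have
$k_j(x,y)<j/4=\omega_j(0)$. By Jensen's inequality and \eqref{eq:xieta},
\[
  \E\,k_j(\bar\xi,\bar\eta)\le\E\,k_j(\xi,\eta)
  \le\E\,\omega_j\bigl((1-\xi-\eta)_+\bigr)\le\omega_j(s).
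\]
These are the two bounds. Equality forces $(1-\xi-\eta)_+=s$ and
$\xi=\eta\le\frac12$ almost surely, so $\xi=\eta=(1-s)/2$. Since profiles
determine generators, we then have $f=g=f_{(1-s)/2,\,1}$.

\emph{Upper bound in {\rm\textbf{(c)}}.} Formula \eqref{eq:rho} gives
$|\rho|\le\frac32|\tau|$. The function $\omega(t)=1-(1-t)^{3/2}/\sqrt2$ is
concave on $[0,1]$, and we claim that $k_3\le\omega(k_2)$. For $x+y\le1$ this is
the power mean inequality $x^3+y^3\ge(x^2+y^2)^{3/2}/\sqrt2$. For $x+y\ge1$ we
have $k_2\le\frac12$ and $k_3=\frac32k_2$. On $[0,\frac12]$ concavity gives
$\frac32t\le\omega(t)$, because $\omega(0)>0$ and $\omega(\frac12)=\frac34$.
This proves the claim, and Jensen's inequality in \eqref{eq:expectations} gives
$|\rho|\le\omega(|\tau|)$.

\emph{Attainability.} For $\alpha\in[0,\frac12]$ and $p\in[0,1]$ the SRMM copula
generated by $f_{\alpha,p}$ has
\[
  s=p^2(1-2\alpha),\qquad|\tau|=p^4(1-2\alpha^2),\qquad|\rho|=p^4(1-2\alpha^3).
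\]
Given $s\in(0,1]$, let $\alpha$ run from $0$ to $(1-s)/2$ with
$p^2=s/(1-2\alpha)$. Then $|\tau|$ and $|\rho|$ pass continuously from $s^2$ to
the upper bounds in \textbf{(a)} and \textbf{(b)}. For $s=0$ take
$\alpha=\frac12$ and let $p$ run through $[0,1]$.

Given $|\tau|=t\in(0,1]$, let $\alpha$ run from $0$ to
$\min\{\frac12,\sqrt{(1-t)/2}\}$ with $p^4=t/(1-2\alpha^2)$. Then $|\rho|$
passes continuously from $t$ to $\frac32t$ if $t\le\frac12$, and from $t$ to
$\omega(t)$ if $t\ge\frac12$. The remaining pair $(0,0)$ in \textbf{(c)} is
attained by $\Pi$.
\end{proof}

\textbf{Remark.} Part \textbf{(c)} limits the kinds of negative quadrant
dependence that RMM copulas can reproduce. The Gaussian copula with
$\tau=-\frac34$ has
$|\rho|=\frac6\pi\arcsin\bigl(\frac12\sin\frac{3\pi}8\bigr)\approx0.917$, while
every RMM copula with this $\tau$ has $|\rho|<0.912$.\\

We conclude by translating the results to maxmin copulas.

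\begin{corollary}
Theorems \ref{thm:modulus} and \ref{thm:distance} hold for maxmin copulas, with
the Fr\'echet-Hoeffding upper bound $M$ in place of $W$. For maxmin copulas
$\tau$ and $\rho$ are nonnegative, and the inequalities of Theorem
\ref{thm:regions} describe the exact regions of $(s,\tau)$, $(s,\rho)$ and
$(\tau,\rho)$. A maxmin copula is absolutely continuous if and only if
$2\rho=3\tau$.
\end{corollary}

\begin{proof}
The reflection $C(u,v)\mapsto u-C(u,1-v)$ is a bijection between RMM copulas and
maxmin copulas \cite[Lemma 1, Theorem 3]{KoOm}. It preserves $s$ and $d_\infty$,
sends $W$ to $M$, and changes the signs of $\tau$ and $\rho$. The claims follow
from the three theorems and Corollary \ref{cor:ac}.
\end{proof}

\end{document}
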